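# Hierarchical Variational Inference Beyond Reversed Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical variational distributions are easy to sample, but training them requires an upper bound on their marginal log density. The importance weighted bound of Sobolev and Vetrov, like its annealed and recursive relatives, runs a posterior sampler backwards from one exact sample. We show that this recipe can be exponentially far from optimal. We give an explicit bound that is valid for every network and calls it at two extra points. On a family of $d$-dimensional Gaussian hierarchical models its gap is arbitrarily small. On the same family, every bound derived from a sampler with $Q$ network calls and $S$ bits of trained parameters has expected gap at least $d\log 2-2\log(QS)-4$. A second construction needs one extra call, the fewest possible, and attains the optimal dependence on $Q$. The separation extends to the evidence lower bound, even if the competitor may change the variational family. Finally, we prove that such gains require giving up two properties of importance weighting: exact unbiasedness, and proposals that ignore the exact sample.

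## 1 Introduction

Variational inference benefits from flexible approximate posteriors. A simple way to build one is to feed noise $\psi$ into a network that outputs the parameters of $q(z\mid\psi)$. The marginal $q(z)$ is then intractable, and the evidence lower bound (ELBO) needs an upper bound on $\log q(z)$. The noise $\psi_0$ that generated $z$ helps, because it is an exact sample from $q(\psi\mid z)$.

Sobolev and Vetrov (2019) combined this sample with $K$ proposals in Importance Weighted Hierarchical Variational Inference (IWHVI). Their method contains Hierarchical Variational Models (HVM; Agakov and Barber, 2004; Ranganath et al., 2016) and Semi-Implicit Variational Inference (SIVI; Yin and Zhou, 2018). Brekelmans et al. (2022) showed that the proposals gain at most $\log(K+1)$ nats over HVM, and obtained tighter bounds by annealing. Lew et al. (2022) allowed arbitrary nested inference algorithms. Each of these bounds comes with an approximate posterior sampler, and can be tight only if that sampler is accurate.

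In this paper we ask whether a tight upper bound really requires an accurate sampler. It does not. We construct bounds with one or two extra network calls that no sampler-based bound can match without exponentially many calls or parameters (Theorems 1–3). The comparison covers all samplers and uses no computational assumption. We then show that two large classes of bounds can always be converted into sampler-based ones (Theorems 4 and 5). IWHVI belongs to both.

## 2 Background

Let $q(\psi)$ be a known distribution on a finite set $\Psi$, and let $q(z\mid\psi)=\kappa(z\mid f(\psi))$. The kernel $\kappa$ is known, and the *network* $f:\Psi\to\mathcal Y$ is an arbitrary function. A *call* evaluates $f$ at one point. We count calls and leave other computation free. Conditioning on the data $x$ is omitted from the notation for $q$.

The IWHVI bound with auxiliary distribution $\tau$ is
$$
\log q(z)\le \mathbb E_{q(\psi_0\mid z)}\mathbb E_{\tau(\psi_{1:K}\mid z)}\log\frac1{K+1}\sum_{k=0}^K\frac{q(z,\psi_k)}{\tau(\psi_k\mid z)}. \tag{1}
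$$
It holds because the reciprocal of the average is an unbiased estimate of $1/q(z)$.

More generally, an *estimator with $K$ extra calls* receives $z$, a sample $\psi_0\sim q(\psi\mid z)$ and the value $f(\psi_0)$. It makes at most $K$ further calls, possibly adaptive and random, and returns $R\ge0$. We call it *conservative* if
$$
q(z)\,\mathbb E[R]\le1\quad\text{for every network } f \text{ and every } z,
$$
and *unbiased* if equality always holds.

A conservative estimator has the guarantees that make (1) useful. By Jensen's inequality, $-\mathbb E\log R\ge\log q(z)$. By Markov's inequality, $-\log R\le\log q(z)-t$ with probability at most $e^{-t}$. Independent copies with $z_m\sim q$ give the multisample ELBO
$$
\log p(x)\ge\mathbb E\log\frac1M\sum_{m=1}^M p(x,z_m)R_m .
$$
The loss incurred in the single-sample ELBO is
$$
\operatorname{Gap}=\mathbb E_{q(z,\psi_0)}\mathbb E\,[-\log R-\log q(z)].
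$$

### 2.1 The Sampler Inside IWHVI

Every conservative estimator defines a function
$$
\omega(\psi\mid z)=q(z,\psi)\,\mathbb E[R\mid\psi_0=\psi]
$$
of total mass at most one. Jensen's inequality gives
$$
\operatorname{Gap}\ge\mathbb E_{q(z,\psi_0)}\log\frac{q(\psi_0\mid z)}{\omega(\psi_0\mid z)}. \tag{2}
$$
For IWHVI, $\omega$ is the output law of importance resampling. Sobolev and Vetrov use this generative process to prove (1), following Domke and Sheldon (2018). We turn the property into a definition.

**Definition.** A bound is *sampler-based with cost $Q$ and size $S$* if some randomized algorithm outputs $\psi$ with a law $s(\psi\mid z)\ge\omega(\psi\mid z)$. The algorithm receives $z$ and an $S$-bit string $\alpha(f)$, and makes at most $Q$ calls.

The string may depend on the whole network in any way, so it models an inference network after unlimited training. The estimator itself may use the string and any number of calls. In lower bounds we take $Q,S\ge1$. Appendix B checks that the bounds mentioned in the introduction are sampler-based.

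## 3 Upper Bounds Without a Sampler

Fix $d\ge1$ and $0<\varepsilon\le1/4$. Suppose a few calls produce a *surrogate label* $\tilde v(\psi)\in\mathbb F_2^d\cup\{\bot\}$ such that, for every network,
$$
\Pr_{\psi\sim q}[\tilde v(\psi)=v]\le(1+\varepsilon)2^{-d}\qquad\text{for all }v\in\mathbb F_2^d. \tag{3}
$$
Let $\rho(v\mid z)$ be any variational distribution on $\mathbb F_2^d$, put $\rho(\bot\mid z)=0$, and set
$$
R=\frac{2^d\,\rho(\tilde v(\psi_0)\mid z)}{(1+\varepsilon)\,q(z\mid\psi_0)}. \tag{4}
$$
This estimator is conservative for every kernel, since
$$
q(z)\,\mathbb E[R]\le\frac{2^d}{1+\varepsilon}\sum_v\Pr[\tilde v=v]\,\rho(v\mid z)\le1. \tag{5}
$$
The first inequality is an equality when the kernel is positive. The task is to guarantee (3) for all networks while keeping it hard to find a point with a given label.

Our main examples are Gaussian. The network outputs a mean $\mu(\psi)\in\mathbb R^d$, and
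$$
q(z\mid\psi)=\mathcal N(z\mid\mu(\psi),\sigma^2I),\qquad \sigma^2\le\frac1{2\log(d/\varepsilon)}.
$$
The *label* $v(\psi)\in\mathbb F_2^d$ records which coordinates of $\mu(\psi)$ are negative. We use
$$
\rho(v\mid z)=\prod_{j=1}^d\Big(1+e^{-2(-1)^{v_j}z_j/\sigma^2}\Big)^{-1}.
$$
Fix arbitrary centers $G(v)\in\mathbb R^d$ with $(-1)^{v_j}G(v)_j\ge1$ for all $j$. The hard networks have $\mu(\psi)=G(v(\psi))$, so their marginal is a Gaussian mixture with one component in each orthant. Our estimators do not know $G$. The competing samplers may.

### 3.1 The Crossover Bound

Let $\mathbb F$ be the field with $2^n$ elements, where $n=2d+2\lceil\log_2(1/\varepsilon)\rceil$. Let $L:\mathbb F\to\mathbb F_2^d$ be linear and onto, and let $\psi=(a,b)$ be uniform on $\mathbb F^2$. The *crossover bound* is (4) with
$$
\tilde v(a,b)=L(ab)+v(a,0)+v(0,b). \tag{6}
$$
It calls the network once on each half of the exact sample.

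**Theorem 1 (Two extra calls).** *Consider the networks with $\mu(\psi)=G(v(\psi))$ and*
$$
v(a,b)=L(ab)+g(a)+h(b), \tag{7}
$$
*where $g,h:\mathbb F\to\mathbb F_2^d$ are arbitrary functions with $g(0)=h(0)=0$.*

1. *On every network, whether or not it has this form, the crossover estimator satisfies $1-2\varepsilon\le q(z)\mathbb E[R]\le1$.*
2. *On every network of this form, its gap is at most $2\varepsilon$.*
3. *For uniformly random $g$ and $h$, every sampler-based bound with cost $Q$ and size $S$ has*
$$
\mathbb E\operatorname{Gap}\ge d\log2-2\log(QS)-4.
$$

*Proof.* See Appendix A.1.

For example, take $d=256$ and $\varepsilon=2^{-10}$, so that $\psi$ has 1064 bits. The crossover bound loses less than $0.002$ nats. A sampler-based bound with $2^{40}$ calls and $2^{40}$ trained bits loses more than $62$ nats on average.

The same proof applies when $\psi$ is standard Gaussian and its bits are read from its signs. The hard networks are then piecewise constant, so gradients do not help the sampler.

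### 3.2 One Extra Call

With no extra calls, every conservative estimator is sampler-based (Appendix B). One call already gives a separation, if the network has some additional outputs that do not affect $z$.

Now let $n=7d+\lceil\log_2(1/\varepsilon)\rceil$, $\mathbb F=\mathbb F_{2^n}$ and $\mathbb F^*=\mathbb F\setminus\{0\}$. Regard $X=\mathbb F_2^d\times\mathbb F_2^{2d}$ as a subset of $\mathbb F$, and let $L':\mathbb F\to\mathbb F_2^{2d}$ be linear and onto. The noise is uniform on $X\times\mathbb F^*$. Besides the mean, the network outputs a *key* in $\mathbb F_2^{2d}\times\mathbb F^2$ and a *share* in $\mathbb F$.

Suppose $\psi_0=(\xi,t_0)$ has label $v$ and key $(i,\gamma,r)$. The estimator draws a fresh uniform $t\in\mathbb F^*$ and calls the network at
$$
\big((v,\ i+L'(t\gamma)),\ t\big).
$$
It sets $\tilde v=v$ if the share found there equals $\xi+tr$, and $\tilde v=\bot$ otherwise. It then returns (4).

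**Theorem 2 (One extra call).** *This estimator is conservative. Moreover, there is a distribution over networks with the following properties.*

1. *The estimator's gap is always at most $2\varepsilon$.*
2. *Every sampler-based bound with cost $Q$ and size $S$ has $\mathbb E\operatorname{Gap}\ge d\log2-\log(QS)-4$.*
3. *SIVI with $Q$ samples in total has gap at most $\log(1+2^d/Q)$.*

*Proof.* See Appendix A.2.

Thus, without trained parameters, no sampler-based bound improves on SIVI by more than a constant on these models. One call used differently closes the whole gap.

### 3.3 Lower Bounds on the Marginal Log-Likelihood

A competitor might avoid these obstacles by building a different variational model that is easier to invert. We show that this does not help in general.

Let $z=(v,c)\in\mathbb F_2^d\times\mathbb F_2^{2d}$, and let $J:\mathbb F_2^d\to\mathbb F_2^{2d}$ be a uniformly random function. Consider the target
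$$
p(x,z)=2^{-d}\,\mathbf 1\{c=J(v)\},\qquad\text{so that }\log p(x)=0.
$$
The network outputs $z=f(\psi)=(v(\psi),J(v(\psi)))$ without further noise. Its labels are given by (7), with $g,h$ uniformly random and independent of $J$. We take $\rho(\cdot\mid z)$ to be the point mass at the first component of $z$.

A *competitor with budget $Q$* may call both $f$ and the target. It first trains using at most $Q$ calls. Training produces three objects:

- a mixing distribution $q'(u)$;
- a forward pass that computes $q'(\cdot\mid u)$ from $u$ with at most $Q$ calls;
- a sampler-based estimator $R'$ of cost $Q$ for this model, with no advice beyond the results of training.

Its ELBO is $\mathbb E\log[p(x,z)R']$. Multisample and annealed lower bounds are hierarchical ELBOs on an extended space (Domke and Sheldon, 2018; Lew et al., 2022). They are therefore covered, with $Q$ proportional to their total number of calls.

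**Theorem 3 (Evidence lower bound).** *The ELBO given by the crossover bound equals $-\log(1+\varepsilon)$. Every competitor with budget $Q$ has expected ELBO at most $-d\log2+2\log Q+4$.*

*Proof.* See Appendix A.3.

## 4 When a Bound Must Contain a Sampler

IWHVI is unbiased, and its proposals do not depend on $\psi_0$. In this section we show that either property alone rules out the separations above.

### 4.1 Unbiased Estimators

Let $F_T\le T^T$ be the number of ordered partitions of a $T$-element set into nonempty blocks. For example, $F_2=3$ and $F_3=13$.

**Theorem 4.** *If $R$ is unbiased and makes $K$ extra calls, then $R/F_{K+1}$ is sampler-based with cost $K+1$ and no trained parameters.*

*Proof.* See Appendix A.4.

An unbiased bound with two extra calls is therefore within $\log13$ nats of a sampler-based bound of cost three. On the models of Theorem 1, its expected gap is at least $d\log2-9$. The crossover estimator has relative bias at most $2\varepsilon$ on every network, and gap at most $2\varepsilon$ on those models. Since $\varepsilon$ is arbitrary, no tolerance for bias, however small, preserves Theorem 4.

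### 4.2 Calls That Ignore the Exact Sample

An estimator is *oblivious* if it chooses its extra calls without looking at $\psi_0$ or $f(\psi_0)$. Each call may still depend on $z$ and on earlier extra calls. The final computation of $R$ is unrestricted.

**Theorem 5.** *Let $\mathcal Y$ be finite and $|\Psi|\ge2$. Let $R$ be conservative and oblivious, with $K$ extra calls. Put*
$$
m=\big\lceil2(\log|\Psi|)^2\log(2|\Psi||\mathcal Y|)\big\rceil .
$$
*From $mK$ calls one can compute a random distribution $\tau(\psi\mid z)$ such that, on every network, the expected gap of HVM with this $\tau$ exceeds the gap of $R$ by at most $\log(K+1)+3$.*

*Proof.* See Appendix A.5.

The overhead $m$ is polynomial in the input and output lengths of the network. Up to this overhead, the logarithmic limit on the gain of IWHVI applies to every oblivious estimator.

## 5 Related Work

Running a sampler backwards from an exact sample is the basis of bidirectional Monte Carlo (Grosse et al., 2015) and AIDE (Cusumano-Towner and Mansinghka, 2017). The most general constructions we know are those of Brekelmans et al. (2022) and Lew et al. (2022). Our lower bounds apply to their reciprocal estimators that use one exact sample. The term $\rho$ in (4) is the variational decoder of Barber and Agakov (2003).

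Other limits concern independent samples. McAllester and Stratos (2020) prove a logarithmic ceiling for high-confidence lower bounds on mutual information. Block and Shetty (2026) show that sampling can be easier than two-sided estimation of a normalizing constant. Our one-sided problem exhibits the opposite order. Tangent bounds (Poole et al., 2019; Ivanov et al., 2026) hold in expectation but are not conservative in general, and we do not compare with them.

The closest idea outside inference is the locking scheme from zero-knowledge proofs (Kilian et al., 1997; Ishai et al., 2012). It is a table that commits to a value, reveals it to a key holder after several random queries, and hides it from everyone else. Storing a locked inverse inside a network is a natural route to a separation, and Theorem 2 follows it. To open with a single query, we combine Shamir's (1979) secret sharing with hiding the correspondence between shares, an idea of Ishai et al. (2006). Theorem 1 uses no keys, stored inverse or randomness in the estimator.

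Several proof tools are standard. The spectral estimate for (6) is Lindsey's lemma (see Chor and Goldreich, 1988). Trained parameters are handled by the multi-instance method (Impagliazzo, 2011; Chung et al., 2020). The normalization constraint in Theorem 4 is that of the partition bound (Jain and Klauck, 2010), whose relaxed form is studied by Ben-David and Kundu (2024). The random replacement in Theorem 5 is in the style of Clarkson and Shor (1989).

## 6 Conclusion

A tight upper bound on a marginal log density can be exponentially cheaper than posterior sampling. One extra network call suffices, and two suffice for an estimator that is nearly unbiased on every network. With a fixed number of calls, gains of this size require both some bias and calls that depend on the exact sample.

The hard networks are constructed examples containing exponentially large random tables, and the lower bounds concern black-box access. We do not claim gains on trained autoencoders. Whether useful architectures admit a guarantee like (3) remains open.

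## A Proofs

The lower bounds use the following *inversion game*. A random network is fixed. In each round, a player receives a fresh uniform label and then makes calls. The player wins the round if it calls a point with that label. It keeps its memory between rounds.

### A.1 Proof of Theorem 1

**1.** Fix any network and a nonzero $\lambda\in\mathbb F_2^d$. Let $H_{ab}=(-1)^{\lambda\cdot L(ab)}$. For $a\ne a'$, the map $b\mapsto\lambda\cdot L((a+a')b)$ is a nonzero linear form. Hence $HH^\top=2^nI$.

Put $y_a=(-1)^{\lambda\cdot v(a,0)}$ and $y'_b=(-1)^{\lambda\cdot v(0,b)}$. Both vectors have norm $2^{n/2}$, so
$$
\big|\mathbb E(-1)^{\lambda\cdot\tilde v}\big|=2^{-2n}|y^\top Hy'|\le2^{-n/2}.
$$
Fourier inversion gives
$$
\big|2^d\Pr[\tilde v=v]-1\big|\le2^{d-n/2}\le\varepsilon .
$$
By (5) and positivity of the kernel, $q(z)\mathbb E[R]$ lies between $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$ and $1$.

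**2.** Under (7), $v(a,0)=g(a)$ and $v(0,b)=h(b)$, so $\tilde v=v$. Given $v$, the variable $Y_j=(-1)^{v_j}z_j$ is Gaussian with variance $\sigma^2$ and mean at least one. Since $\log(1+u)\le\sqrt u$ for $u\ge0$,
$$
\mathbb E[-\log\rho(v\mid z)]\le\sum_{j=1}^d\mathbb Ee^{-Y_j/\sigma^2}\le de^{-1/(2\sigma^2)}\le\varepsilon. \tag{8}
$$
The variable $z$ depends on $\psi$ only through its label, so the mutual information satisfies $I(\psi;z)\le d\log2$. Therefore
$$
\operatorname{Gap}=I(\psi;z)-d\log2+\log(1+\varepsilon)+\mathbb E[-\log\rho(v\mid z)]\le2\varepsilon. \tag{9}
$$

**3.** Put $N=S(Q+1)$, so that $N+1\le3QS$. Lemma A.2 lets us apply Lemma A.1 with $\delta=9(QS)^22^{-d}$. The condition on label probabilities holds by part 1, because $v=\tilde v$. The claim follows from $\log36+\varepsilon<4$. ∎

**Lemma A.1 (From inversion to the gap).** *Consider a random Gaussian model with $\mu(\psi)=G(v(\psi))$ in which every label always has probability at most $2^{1-d}$. Suppose that every player making at most $Q+1$ calls per round wins all of $S$ rounds with probability at most $\delta^S$. Then every sampler-based bound with cost $Q$ and size $S$ has*
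$$
\mathbb E\operatorname{Gap}\ge-\log(4\delta)-\varepsilon .
$$

*Proof.* Draw a uniform label $v$ and $z\sim\mathcal N(G(v),\sigma^2I)$. Let $\pi(f,\alpha)$ be the probability that the sampler with string $\alpha$ returns a point with label $v$.

For fixed $\alpha$, a player can run this experiment independently in each round and call the returned point. Thus $\mathbb E_f\,\pi(f,\alpha)^S\le\delta^S$, and
$$
\mathbb E_f\max_\alpha\pi(f,\alpha)\le\Big(\sum_\alpha\mathbb E_f\,\pi(f,\alpha)^S\Big)^{1/S}\le2\delta .
$$

Now fix $f$, draw $(z,\psi_0)$ from the model, and let $v=v(\psi_0)$. We have $q(\psi_0\mid z)=q(v\mid z)\,q(\psi_0\mid v)$. By (2) and $\omega\le s$,
$$
\operatorname{Gap}\ge\mathbb E\log q(v\mid z)-\mathbb E\log\frac{s(\psi_0\mid z)}{q(\psi_0\mid v)}.
$$
The first term is at least $\mathbb E\log\rho(v\mid z)\ge-\varepsilon$, by (8). For the second, $\psi_0$ and $z$ are independent given $v$, so
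$$
\mathbb E\frac{s(\psi_0\mid z)}{q(\psi_0\mid v)}
\le\sum_vq(v)\,\mathbb E_{z\mid v}\sum_{\psi:\,v(\psi)=v}s(\psi\mid z)\le2\max_\alpha\pi(f,\alpha).
$$
Apply Jensen's inequality, first for fixed $f$ and then over $f$. ∎

**Lemma A.2.** *Let the labels be given by (7) with uniformly random $g,h$, and let the player make at most $N$ calls in total. Conditionally on the earlier rounds, it wins a round with probability at most $(N+1)^22^{-d}$.*

*Proof.* We may help the player by answering a call at $(a,b)$ with $g(a)$ and then $h(b)$. Call a pair *determined* once both of its entries are known. Counting the known entries at zero, at most $(N+1)^2$ pairs are ever determined.

Let $v$ be the current challenge. A pair determined before this round has label $v$ with probability $2^{-d}$, because $v$ is fresh. During the round, a pair becomes determined when a new entry of $g$ or $h$ is revealed. That entry is uniform given the past, so the pair again has label $v$ with conditional probability $2^{-d}$.

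Summing over the revelations, the expected number of determined pairs with label $v$ is at most $(N+1)^22^{-d}$. Winning requires at least one such pair. ∎

### A.2 Proof of Theorem 2

We first verify (3). Fix any network and any $t_0$, and let $r_\xi$ be the last component of the key at $(\xi,t_0)$.

For $\xi\ne\xi'$, the equation $\xi+tr_\xi=\xi'+tr_{\xi'}$ has at most one solution $t$. The values $\xi+tr_\xi$ are therefore all distinct, except for a fraction of $t\in\mathbb F^*$ that is at most
$$
\frac{2^{6d-1}}{2^n-1}\le\varepsilon2^{-d}.
$$
For fixed $t$, all checks for label $v$ read among the $2^{2d}$ points $((v,u),t)$. If the values are distinct, each of these points accepts at most one $\xi$. So at most a fraction $2^{2d}/|X|=2^{-d}$ of the $\xi$ receive $\tilde v=v$. Averaging over $t$ and $t_0$ proves (3).

To define the random network, choose a uniform bijection $\Pi:X\to X$ and uniform elements $\gamma_v,r_{v,i}\in\mathbb F$, all independent.

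- If $\Pi(\xi)=(v,i)$, the mean at $(\xi,t)$ is $G(v)$ and the key is $(i,\gamma_v,r_{v,i})$.
- The share at $((w,u),t)$ is $\Pi^{-1}(w,j)+t\,r_{w,j}$, where $j=u+L'(t\gamma_w)$.

**1.** If $\Pi(\xi)=(v,i)$, the check reads a share with $(w,j)=(v,i)$, since the characteristic is two. That share is $\xi+tr_{v,i}$. So $\tilde v=v$ always, and (9) applies.

**2.** Labels are exactly uniform. Put $N=S(Q+1)\le2QS$. If $N>2^d/8$, the claimed lower bound is negative and there is nothing to prove. Otherwise Lemma A.3 lets us apply Lemma A.1 with $\delta=8QS\,2^{-d}$. The claim follows from $\log32+\varepsilon<4$.

**3.** For SIVI, the weight of $\psi$ divided by $q(z)$ equals $2^dq(v(\psi)\mid z)\le2^d$. For each of the $Q-1$ proposals, this ratio has mean one. Jensen's inequality bounds the gap by $\log\frac{2^d+Q-1}{Q}$. ∎

**Lemma A.3.** *For this random network, let the player make at most $N\le2^d/8$ calls in total. Conditionally on the earlier rounds, it wins a round with probability at most $4N2^{-d}$.*

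*Proof.* Write $D=2^d$. The *owner* of the share at $((w,u),t)$ is the pair $(w,u+L'(t\gamma_w))$. To *open* a label $w$ is to reveal $\gamma_w$ and all the values $\Pi^{-1}(w,j)$ and $r_{w,j}$. Labels not yet opened are *closed*.

We help the player by answering a call at a new point $(\xi,t)$, with $\xi=(w,u)$, in three steps.

1. Open the first component of $\Pi(\xi)$. This reveals the mean and the key.
2. If the share has the same owner as the share at an earlier called point, open $w$.
3. Reveal the share.

At most $2N\le D/4$ labels are ever opened.

Condition on everything revealed before an execution of step 1 or step 2. We claim that $(\Pi,\gamma)$ is uniform over the values that agree with the opened labels and give distinct owners to the previously read shares of closed labels.

Indeed, fix any such value. Those shares involve distinct independent variables $r_{w,j}$, each multiplied by a nonzero $t$. They are therefore independent and uniform. The probability of the observed shares does not depend on the value fixed, which proves the claim.

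These constraints apply separately to $\Pi$ and to each $\gamma_w$. In particular, if the label of $\xi$ is closed, it is uniform among the closed labels. So step 1 opens a specified closed label with probability at most $4/(3D)$.

Consider two distinct points $((w,u),t)$ and $((w,u'),t')$. If $t=t'$, their shares have different owners. Otherwise the owners coincide for a fraction $D^{-2}$ of the values of $\gamma_w$. So step 2 opens a closed label with conditional probability at most
$$
\frac{ND^{-2}}{1-N^2D^{-2}}\le\frac1{4D}.
$$

A fresh challenge is already open with probability at most $2N/D$. Otherwise, each call opens it with probability at most $2/D$. Winning requires it to be open, so the probability of winning is at most $4N/D$. ∎

### A.3 Proof of Theorem 3

The proof of (3) in Appendix A.1 does not involve the kernel, so the crossover estimator is conservative here too. On the given network, $R=2^d/(1+\varepsilon)$ and $p(x,z)=2^{-d}$. This gives the first claim.

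Consider a competitor with sampler $s$. We may assume that $\beta=16Q^22^{-d}\le1$, since otherwise the claimed upper bound exceeds $\log p(x)$.

Define two laws. Both begin by drawing $g,h,J$ and running the training. Then:

- $P_1$ draws $(u,z)\sim q'(u,z)$;
- $P_2$ draws $z\sim p(z\mid x)$ and $u\sim s(u\mid z)$.

By Jensen's inequality and $\omega\le s$, the expected ELBO is at most
$$
\mathbb E_{P_1}\log\frac{p(x,z)\,s(u\mid z)}{q'(u,z)}=-D_{KL}(P_1\,\|\,P_2).
$$
Write $z=(v,c)$. Let $A$ be the event that $c\ne J(v)$, or that the training or the forward pass on $u$ calls $f$ at a point with label $v$.

Under $P_2$, we always have $c=J(v)$, and $v$ is a fresh uniform label. A player who knows $J$ can run the training, the sampler and the forward pass in one round with at most $3Q$ calls. Lemma A.2 gives
$$
P_2(A)\le(3Q+1)^22^{-d}\le\beta .
$$

Under $P_1$, call a target query or the final output $(v',c')$ a *guess* if no earlier network call returned label $v'$. There are at most $2Q+1$ guesses, and outside $A$ one of them satisfies $c'=J(v')$.

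Until the first correct guess, the run agrees with a run in which all guesses are answered by zero. In that run, $J(v')$ is uniform given the past at each guess. Hence
$$
P_1(A^c)\le(2Q+1)2^{-2d}\le2^{-d}.
$$

Apply data processing to the indicator of $A$. Using $\log(1/\beta)\le d\log2$ and $d2^{-d}\le1/2$, we get
$$
D_{KL}(P_1\,\|\,P_2)\ge(1-2^{-d})\log\frac1\beta-\log2\ge\log\frac1\beta-\frac32\log2 .
$$
The claim follows from $\log16+\frac32\log2<4$. ∎

### A.4 Proof of Theorem 4

Fix $z$ and let $T=\min(K+1,|\Psi|)$. By adding unused calls, we may assume that the estimator sees exactly $T$ distinct points, including $\psi_0$. For $|A|=T$ and $\psi\in A$, define
$$
W_{A,\psi}(f)=q(z,\psi)\,\mathbb E\big[R\,\mathbf 1\{\text{the set seen is }A\}\mid\psi_0=\psi\big],
\qquad W_A=\sum_{\psi\in A}W_{A,\psi}.
$$
For fixed coins, a run that sees exactly $A$ is unchanged if $f$ is modified outside $A$. Thus $W_{A,\psi}$ depends only on the restriction of $f$ to $A$. Unbiasedness says that $\sum_AW_A(f)=1$ for every $f$.

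Fix a known reference network. Let $f^C$ agree with $f$ on $C$ and with the reference elsewhere. For $C\subseteq B$ with $|B|\le T$, put
$$
M_B(C)=\sum_{A\supseteq B}W_A(f^C).
$$
This quantity can be computed from calls on $C$. We have $M_\emptyset(\emptyset)=1$ and $M_B(C)\le M_C(C)$. Double counting gives
$$
\sum_{B\supseteq C,\ |B|=b}M_B(C)=\binom{T-|C|}{b-|C|}M_C(C). \tag{10}
$$

For nonempty $B$, multiply the identity $\sum_AW_A(f^C)=1$ by $(-1)^{|B\setminus C|}$ and sum over $C\subseteq B$. The right side vanishes. If $A\not\supseteq B$, the terms involving $W_A$ cancel in pairs, by toggling a point of $B\setminus A$. What remains is $\sum_{C\subseteq B}(-1)^{|B\setminus C|}M_B(C)=0$. Since every $M_B(C)$ is nonnegative,
$$
M_B(B)\le\sum_{C\subsetneq B}M_B(C). \tag{11}
$$

Consider the following generative process.

- Draw a uniform ordered partition of $\{1,\dots,T\}$. Let $0=b_0<\dots<b_k=T$ be its cumulative block sizes, and put $B_0=\emptyset$.
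- Given $B_{i-1}$, choose $B_i\supset B_{i-1}$ of size $b_i$ with probability proportional to $M_{B_i}(B_{i-1})$. Call the new points.
- Output $\psi\in B_k$ with probability proportional to $W_{B_k,\psi}(f)$.

If a normalizer vanishes, output any point. The process makes at most $T$ calls.

A given sequence of sizes has probability $F_T^{-1}\prod_i\binom{T-b_{i-1}}{b_i-b_{i-1}}$, and these binomial coefficients cancel those in (10). The process therefore reaches a set $A$ of size $T$ with probability $\Gamma(A)/F_T$, where
$$
\Gamma(\emptyset)=1,\qquad
\Gamma(B)=\sum_{C\subsetneq B,\ M_C(C)>0}\Gamma(C)\,\frac{M_B(C)}{M_C(C)}.
$$
The omitted sets $C$ have $M_B(C)=0$. Induction on $|B|$ and (11) now give $\Gamma(B)\ge M_B(B)$.

For $|A|=T$ we have $M_A(A)=W_A(f)$. Hence
$$
s(\psi\mid z)\ge\frac1{F_T}\sum_{A\ni\psi}W_{A,\psi}(f)\ge\frac{\omega(\psi\mid z)}{F_{K+1}}. \qquad∎
$$

### A.5 Proof of Theorem 5

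Fix $f$ and $z$. Let $\Xi$ record the estimator's coins, its extra calls and their answers. By obliviousness, its law does not depend on $\psi_0$. Write $\psi\in\Xi$ if $\psi$ is among the extra calls.

Let $R(\psi,y,\Xi)$ be the estimator's output when it is given $\psi_0=\psi$ and network value $y$. Put
$$
c(\psi,y,\Xi)=q(\psi)\,\kappa(z\mid y)\,R(\psi,y,\Xi).
$$
We first show that
$$
\sum_\psi\max_y\mathbb E\big[c(\psi,y,\Xi)\,\mathbf 1\{\psi\notin\Xi\}\big]\le e(K+1). \tag{12}
$$

Let $y(\psi)$ attain the maximum. Mark each point independently with probability $1/(K+1)$, and replace $f(\psi)$ by $y(\psi)$ at the marked points. Fix the coins and a point $\psi\notin\Xi$. The probability that $\psi$ is marked and no point of $\Xi$ is marked is at least
$$
\frac1{K+1}\Big(\frac K{K+1}\Big)^K\ge\frac1{e(K+1)}.
$$
On this event, the modified network yields the same record $\Xi$, and the contribution of $\psi$ to its function $\omega$ is $c(\psi,y(\psi),\Xi)$. Every modified network has $\sum_\psi\omega(\psi\mid z)\le1$. Averaging over the marks proves (12).

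Next, set $\ell(\psi,y,\Xi)=0$ if $\psi\in\Xi$. Otherwise let $\ell$ be $\log c$ clipped to $[-\log|\Psi|,0]$. Write $\bar\ell(\psi,y)=\mathbb E\,\ell(\psi,y,\Xi)$. We have
$$
e^{\ell}\le|\Psi|^{-1}+\mathbf 1\{\psi\in\Xi\}+c\,\mathbf 1\{\psi\notin\Xi\}.
$$
Jensen's inequality and (12) therefore give
$$
\sum_\psi\max_ye^{\bar\ell(\psi,y)}\le(1+e)(K+1). \tag{13}
$$
Also $\log c\le\ell+c/e$, and $\mathbb E\,c(\psi,f(\psi),\Xi)=\omega(\psi\mid z)\le1$. Hence
$$
\mathbb E\log c(\psi,f(\psi),\Xi)\le\bar\ell(\psi,f(\psi))+1/e. \tag{14}
$$

Generate $m$ independent records, using at most $mK$ calls. Let $\hat\ell(\psi,y)$ be the empirical mean of $\ell$, and let $\Delta=\max_{\psi,y}|\hat\ell-\bar\ell|$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$
\mathbb E\Delta\le\log|\Psi|\sqrt{\frac{\log(2|\Psi||\mathcal Y|)}{2m}}\le\frac12 .
$$

Take $\tau(\psi\mid z)\propto\max_ye^{\hat\ell(\psi,y)}$. By (13),
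$$
\log\tau(\psi\mid z)\ge\bar\ell(\psi,f(\psi))-2\Delta-\log\big((1+e)(K+1)\big).
$$
Combining this with (14) and $1+1/e+\log(1+e)<3$ yields
$$
\mathbb E\log\tau(\psi\mid z)\ge\mathbb E\log c(\psi,f(\psi),\Xi)-\log(K+1)-3 .
$$
The gap of HVM is $\mathbb E[\log q(\psi_0\mid z)-\log\tau(\psi_0\mid z)]$. The gap of $R$ is the same expression with $c(\psi_0,f(\psi_0),\Xi)$ in place of $\tau(\psi_0\mid z)$. Averaging over $(z,\psi_0)$ completes the proof. ∎

## B Special Cases

The following bounds are sampler-based, so the lower bounds of Section 3 apply to them.

- **HVM with a trained auxiliary model.** Here $\omega\le\tau$. Any $\tau$ specified by $S$ bits can be sampled without calls, because computation is free.
- **IWHVI and SIVI.** Let $w(\psi)=q(z,\psi)/\tau(\psi\mid z)$. Then
$$
\omega(\psi\mid z)=(K+1)\,\tau(\psi\mid z)\,\mathbb E\frac{w(\psi)}{w(\psi)+\sum_{k=1}^Kw(\psi_k)}.
$$
This is the law of resampling among $K+1$ proposals. Its cost is $K+1$, plus any calls used to generate them.
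- **Extended-space bounds.** Let $s(u,\psi\mid z)$ be the law of a sampler's trace $u$ and output $\psi$. For any backward model $\nu$, draw $u\sim\nu(\cdot\mid\psi_0,z)$ and return
$$
R=\frac{s(u,\psi_0\mid z)}{q(z,\psi_0)\,\nu(u\mid\psi_0,z)}.
$$
Integrating out $u$ gives $\omega\le s$. This covers reverse annealed importance sampling, its multisample versions with one exact sample, and conditional sequential Monte Carlo.
- **Recursive auxiliary-variable inference.** The estimator of Lew et al. (2022) is an unbiased estimate of the top-level proposal density at $\psi_0$, divided by $q(z,\psi_0)$. So $\omega$ is that proposal, at any depth of recursion.
- **Any conservative estimator with no extra calls.** Here $\omega(\psi\mid z)=c(\psi,f(\psi))$ for some function $c$. The values $f(\psi)$ can be chosen separately, so $\sum_\psi\sup_yc(\psi,y)\le1$. A distribution that does not depend on $f$ therefore dominates $\omega$.
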